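# Anchored Mirror Descent: Minimax Variational Bounds for Every Modulus of Smoothness and Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joulani, György and Szepesvári (2017) derived variational regret bounds for composite objectives from a theorem on the forward regret of Mirror Descent (MD) and Follow-the-Regularized-Leader. We prove a forward-regret theorem for an anchored form of MD, in which the comparator includes an average of the learner's future iterates and the bound gains a second negative term. Together with a matching lower bound, it determines the minimax regret with one gradient per round on high-dimensional $\ell_p$ balls, $1<p<\infty$. The result holds for every horizon and every pair of concave moduli describing how the gradients vary in space and in time. In particular, the known bounds for optimistic methods have a suboptimal exponent in the horizon. For Euclidean losses with $\nu$-Hölder gradients and bounded gradient variation, the minimax regret is $\Theta(T^{3(1-\nu)/(6+4\nu)})$, whereas the best previous bound is $O(T^{(1-\nu)/2})$. For Lipschitz losses, the new rate is attained up to logarithmic factors without knowing any parameter of the losses.

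## 1 Introduction

An online learner should have small regret when its losses change slowly. The usual measure of change is the gradient variation of Chiang et al. (2012),
$$D=\sum_{t=1}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|_*^2,\qquad f_0:=0 .$$
Optimistic algorithms exploit a small $D$ by using the last gradient to predict the next (Rakhlin and Sridharan, 2013).

Joulani, György and Szepesvári (2017), henceforth JGS, obtained such guarantees from one theorem on the *forward regret*, the regret of a learner who may use its next iterate in the current round. For $L$-smooth losses with a composite term, on a Euclidean domain of diameter $R$, they proved regret $O(R\sqrt D+R^3L^2+R)$. Zhao et al. (2025) treated gradients that are $\nu$-Hölder with constant $L$. Their bound implies regret
$$O\big(R\sqrt D+LR^{1+\nu}T^{(1-\nu)/2}\big).\tag{1}$$

The first term of (1) is necessary already for linear losses. Some second term is also necessary, because a learner who sees one gradient per round needs time to minimize even a fixed loss (Yang et al., 2014). This paper determines the optimal dependence on smoothness and drift together. It is in general polynomially smaller than (1).

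### 1.1 Contributions

Let $\omega$ be a modulus of continuity of the gradients in space, and let $W(j)$ bound their cumulative variation at time lag $j$. Let $q\ge2$ be the exponent of uniform convexity of the geometry; for $\ell_p$ it is $\max\{p,2\}$. Precise definitions are in Section 2. Set
$$\Phi_T(m)=RT^{1-1/q}\,\omega\Big(\frac{R}{mT^{1/q}}\Big)+R\,m^{1/q}\,W(m),\qquad 
\Phi_T^*=\min\Big\{RW(T),\ \inf_{m\ge1}\Phi_T(m)\Big\}.\tag{2}$$
Our main result is that **the minimax regret is of order $\Phi_T^*$**. The bound (1) is $\Phi_T(1)$ in the Euclidean case.

First, we give a regret decomposition for averaged iterates (Lemma 1) and bound the forward regret that it calls for (Theorem 2). The algorithm is deterministic and takes one gradient and one proximal step per round.

Second, we combine the two to obtain regret $O(\Phi_T^*)$ for composite objectives, with a universal constant (Theorem 3). This gives new exponents of $T$ for Hölder gradients, for non-Euclidean norms and for rough drift (Table 1).

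Third, we prove a matching lower bound on $\ell_p$ balls for all $T$, $\omega$ and $W$ (Theorem 5). It holds for randomized algorithms and an oblivious adversary.

Finally, we give an algorithm that needs no information about the losses or the horizon (Theorem 6).

### 1.2 Notation and definitions

We work in $\mathbb R^d$ with a norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We write $q'=q/(q-1)$ and $\mathcal B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

A *modulus* is a non-negative, non-decreasing, concave function on $[0,\infty)$. Every modulus satisfies
$$\min\{1,c\}\,\omega(s)\le\omega(cs)\le\max\{1,c\}\,\omega(s)\qquad(c,s\ge0).\tag{3}$$
By (3) and $q\ge2$, $\Phi_T(m)$ is non-decreasing in $T$.

## 2 Problem setting: online optimization with drifting losses

Let $\mathcal X$ be compact and convex. The known composite term $\psi:\mathcal X\to\mathbb R$ is convex and lower semicontinuous, normalized so that $\min\psi=0$. The functions $f_1,\dots,f_T$ are convex on $\mathcal X$ and differentiable near $\mathcal X$. We put $f_t=0$ for $t\le0$, and $\ell_t=f_t+\psi$.

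In round $t$ the learner plays $x_t\in\mathcal X$ and observes only $g_t=\nabla f_t(x_t)$. Let
$$\Lambda_t(x)=f_t(x_t)+\langle g_t,x-x_t\rangle+\psi(x).$$
Since $\Lambda_t\le\ell_t$ with equality at $x_t$, the regret is at most the *linearized regret*:
$$R_T(x^*):=\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(x^*)\big)\ \le\ \tilde R_T(x^*):=\sum_{t=1}^T\big(\Lambda_t(x_t)-\Lambda_t(x^*)\big).$$
Write $\delta(s,t)=\sup_{x\in\mathcal X}\|\nabla f_s(x)-\nabla f_t(x)\|_*$.

**Assumption 1 (Regularity in space and time).** There are moduli $\omega$ and $W$ such that, for all $t\le T$, all $x,y\in\mathcal X$ and all integers $j\ge1$,
$$\|\nabla f_t(x)-\nabla f_t(y)\|_*\le\omega(\|x-y\|),\qquad
\Big(\sum_{s=1}^T\delta(s,s-j)^{q'}\Big)^{1/q'}\le W(j).$$

If the gradient variation is at most $D$, the inequalities of Minkowski and Hölder allow the choice
$$W(j)=j\,T^{1/2-1/q}\sqrt D.\tag{4}$$

**Assumption 2 (Geometry).** There is a differentiable convex function $h:\mathbb R^d\to\mathbb R$ such that, for all $x,y,u,v\in\mathcal X$,
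$$\mathcal B_h(x,y)\ge\|x-y\|^q,\qquad\langle\nabla h(x)-\nabla h(y),u-v\rangle\le R^q .$$

It follows that $\mathcal B_h\le R^q$ on $\mathcal X\times\mathcal X$, and that $\mathcal X$ has diameter at most $R$. For $\ell_p$ one can take $h=\|\cdot\|_p^2/(p-1)$ when $1<p\le2$, and $h=2^{p-1}\|\cdot\|_p^p$ when $p\ge2$, by the standard uniform convexity inequalities (Ball et al., 1994). On an $\ell_p$ ball, $R$ is then the radius times a constant depending only on $p$.

### 2.1 Regret decomposition

Fix $\beta\in(0,1]$ and $\gamma\in[0,1]$. Given $z_1,\dots,z_{T+1}\in\mathcal X$, define the averages $y_t$ and the played points $x_t$ by
$$y_1=z_1,\qquad y_{t+1}=(1-\beta)y_t+\beta z_{t+1},\qquad x_t=(1-\beta)y_t+\beta z_t.\tag{5}$$
For the analysis only, pick $v\in\mathcal X$ and define the *future averages*
$$\hat y_{T+1}=v,\qquad\hat y_t=(1-\gamma)y_t+\gamma\hat y_{t+1}.\tag{6}$$
Our forward regret is
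$$R_T^+(x^*,v)=\sum_{t=1}^T\Big(\Lambda_t(z_{t+1})-\tfrac12\Lambda_t(x^*)-\tfrac12\Lambda_t(\hat y_t)\Big).$$
We say that the parameters have *time scale* $m\ge1$ if
$$\beta=\frac1m,\qquad\gamma=\frac{\mu}{\mu+1},\qquad\text{where }\ \mu=\frac2\beta-1+\beta\in[2,2m].\tag{7}$$
The next lemma is proved in Appendix A.

**Lemma 1 (Regret decomposition).** *Suppose that Assumption 1 and (7) hold. Let $z_1,\dots,z_{T+1}$ be any points of $\mathcal X$ with $\psi(z_1)=0$. Put $a_t=\|z_{t+1}-z_t\|$, $b_t=\|z_{t+1}-y_t\|$ and $v=(1-1/\mu)y_{T+1}+x_{T+1}/\mu$. Then, for all $x^*\in\mathcal X$,*
$$\tilde R_T(x^*)\le2R_T^+(x^*,v)+\sum_{t=1}^T\Big(2a_t\,\omega(\beta a_t)+\beta b_t\,\omega(2\beta b_t)\Big)+5W(m)\Big(\sum_{t=1}^Tb_t^q\Big)^{1/q}.$$

Averaging shrinks the argument of $\omega$ by the factor $m$. It also creates a term of order $m\sum_t(\ell_t(y_t)-\ell_t(y_{t+1}))$, which does not telescope when the losses change. The comparison with $\hat y_t$ creates the same increments with the opposite sign, under losses that are about $m$ rounds older. The choice (7) balances their weights, so that only products of a drift and a step length remain.

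To use the lemma, we need an algorithm that competes with its own future averages and yields negative terms in both $a_t$ and $b_t$.

## 3 The algorithm: Anc-MD

### 3.1 Anc-MD: Anchored mirror descent

Let $r:\mathbb R^d\to\mathbb R$ be convex and differentiable, and put $\epsilon=(1-\gamma)/(1+\gamma)$. Anc-MD starts from $z_1\in\arg\min_{\mathcal X}\psi$ and $w_1=\nabla r(z_1)$. In round $t$ it plays the point $x_t$ of (5), observes $g_t$, and sets
$$\begin{aligned}
z_{t+1}&\in\arg\min_{z\in\mathcal X}\ \langle g_t,z\rangle+\psi(z)+\epsilon\big(r(z)-\langle w_t,z\rangle\big)+\mathcal B_r(z,z_t),\\
w_{t+1}&=(1-\epsilon)w_t+\epsilon\nabla r(z_{t+1}).
\end{aligned}\tag{8}$$
The *anchor* $w_t$ is a moving average of the iterates in the dual space. The update is a single composite MD step.

### 3.2 Analysis of Anc-MD

The following theorem is proved in Appendix B.

**Theorem 2 (Forward regret of Anc-MD).** *For all $\beta\in(0,1]$ and $\gamma\in[0,1]$, all vectors $g_1,\dots,g_T$, and all $x^*,v\in\mathcal X$,*
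$$\begin{aligned}
R_T^+(x^*,v)\le{}&\mathcal B_r(x^*,z_1)+\tfrac12\langle w_{T+1}-\nabla r(z_{T+1}),x^*-v\rangle\\
&-\sum_{t=1}^T\mathcal B_r(z_{t+1},z_t)-\frac{\epsilon\beta}{\epsilon+\beta}\sum_{t=1}^T\mathcal B_r(y_t,z_{t+1}).
\end{aligned}$$

**Remark.** With $\gamma=1$, $v=x^*$ and $\psi=0$, this is the MD bound of JGS (Theorem 3) for a fixed regularizer. For $\gamma<1$, half of the comparator moves with the learner, yet the bound does not charge for the length of its path.

## 4 Variational bounds

Lemma 1 and Theorem 2 combine as follows.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and run Anc-MD with $r=\lambda h/R^q$, $\lambda>0$. Let $x^*\in\mathcal X$.*

*(i) At time scale $m$, if $\lambda\ge15\,\Phi_T(m)$, then $\tilde R_T(x^*)\le4\lambda$.*

*(ii) If $\beta=\gamma=1$ and $\lambda\ge RW(T)$, then $\tilde R_T(x^*)\le2\lambda$.*

*Hence suitable parameters give regret $O(\Phi_T^*)$, with a universal constant.*

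**Proof.** Define
$$\rho=RT^{-1/q},\qquad \mathsf A=R^{-q}\sum_ta_t^q,\qquad\mathsf B=\beta R^{-q}\sum_tb_t^q .$$

(i) Write $\Phi_T(m)=S+V$, with $S=T\rho\,\omega(\beta\rho)$ and $V=Rm^{1/q}W(m)$. By (7), $1/\epsilon+1/\beta=2\mu+1+m\le6m$. The anchor is a convex combination of gradients of $r$ at points of $\mathcal X$. So Theorem 2 and Assumption 2 give
$$2R_T^+(x^*,v)\le3\lambda-2\lambda\mathsf A-\lambda\mathsf B/3 .$$

Let $c_t=\beta^{1/q}b_t$. Since $q\ge2$, we have $\beta b_t\le c_t$ and $\beta b_t^2\le c_t^2$. By (3) and the inequality $\max\{s,s^2\}\le1+s^q$,
$$a_t\,\omega(\beta a_t)\le\rho\,\omega(\beta\rho)\big(1+(a_t/\rho)^q\big),\qquad
\beta b_t\,\omega(2\beta b_t)\le2\rho\,\omega(\beta\rho)\big(1+(c_t/\rho)^q\big).$$
Thus the middle term of Lemma 1 is at most $2S(1+\mathsf A)+2S(1+\mathsf B)$. The last term equals $5V\mathsf B^{1/q}\le5V(1+\mathsf B)$. Altogether,
$$\tilde R_T(x^*)\le3\lambda+4S+5V+(2S-2\lambda)\mathsf A+(2S+5V-\lambda/3)\mathsf B\le4\lambda .$$

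(ii) Here $x_t=z_t$. Since $f_{t-T}=0$ for $t\le T$, we have $(\sum_t\|g_t\|_*^{q'})^{1/q'}\le W(T)$. Therefore
$$\tilde R_T(x^*)=R_T^+(x^*,x^*)+\sum_t\langle g_t,z_t-z_{t+1}\rangle-\psi(z_{T+1})\le\lambda-\lambda\mathsf A+RW(T)\mathsf A^{1/q}\le2\lambda.\qquad\blacksquare$$

**Corollary 4 (Hölder gradients).** *Let $\mathcal X$ have Euclidean diameter $R$, let $\omega(s)=Ls^\nu$ with $0<\nu\le1$, and let the gradient variation be at most $D>0$. Then Anc-MD, suitably tuned, satisfies*
$$R_T(x^*)=O\Big(R\sqrt D+\big(LR^{1+\nu}T^{\frac{1-\nu}2}\big)^{\frac3{3+2\nu}}\big(R\sqrt D\big)^{\frac{2\nu}{3+2\nu}}\Big).$$

**Proof.** Let $H=LR^{1+\nu}T^{(1-\nu)/2}$. By (4), $\Phi_T(m)$ is of order $Hm^{-\nu}+R\sqrt D\,m^{3/2}$. Take $m=\max\{1,(H/(R\sqrt D))^{2/(3+2\nu)}\}$. $\blacksquare$

The second term of (1) is thus replaced by a weighted geometric mean of the two terms. In the smooth case considered by JGS, the bound reads $O(R\sqrt D+R^{8/5}L^{3/5}D^{1/5})$.

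Table 1 lists consequences for the exponent of $T$. Each follows by balancing the two terms of $\Phi_T(m)$ over $m\ge1$. In the last two rows, $W(j)=T^{1/2-\alpha}j^\alpha$.

| Norm | Gradients in space | Gradients in time | $\Phi_T(1)$ | Minimax regret |
|---|---|---|---|---|
| $\ell_2$ | $\nu$-Hölder | variation $\le D$ | $T^{\frac{1-\nu}2}$ | $T^{\frac{3(1-\nu)}{6+4\nu}}$ |
| $\ell_p$, $p>2$ | Lipschitz | variation $\le D$ | $T^{1-\frac2p}$ | $T^{(1-\frac2p)\frac{3p+2}{4p+2}}$ |
| $\ell_2$ | $\nu$-Hölder | $\delta(t,t-j)\le(j/T)^\alpha$, $0\le\alpha\le\frac\nu2$ | $T^{\frac12-\alpha}$ | $T^{\frac12-\alpha}$ |
| $\ell_2$ | $\nu$-Hölder | $\delta(t,t-j)\le(j/T)^\alpha$, $\frac\nu2<\alpha\le1$ | $T^{\frac{1-\nu}2}$ | $T^{\frac{1-\nu}2-\frac{\nu(2\alpha-\nu)}{1+2\alpha+2\nu}}$ |

*Table 1: Orders in $T$ for fixed positive $L,R,D$ and $0<\nu\le1$, on balls of high dimension. The lower bounds come from Theorem 5.*

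## 5 A matching lower bound

The next theorem is proved in Appendix C.

**Theorem 5.** *Let $1<p<\infty$ and $q=\max\{p,2\}$. There is $c_p>0$ with the following property. Fix $T\ge1$, $R>0$ and moduli $\omega,W$. Let $d$ be large enough, let $\mathcal X$ be the $\ell_p^d$ ball of radius $R$, and let $\psi=0$. For every randomized algorithm that observes $f_t(x_t)$ and $\nabla f_t(x_t)$, there are a fixed sequence of convex losses satisfying Assumption 1 and a point $x^*\in\mathcal X$ such that*
$$\mathbb E\,R_T(x^*)\ge c_p\,\Phi_T^* .$$
*The losses even satisfy $\delta(t,t-j)\le T^{-1/q'}W(j)$ for every $t\le T$ and $j\ge1$.*

By (3), multiplying $R$ by $C\ge1$ multiplies $\Phi_T^*$ by at most $C^2$. Theorems 3 and 5 therefore determine the minimax regret up to factors depending only on $p$. The last sentence of Theorem 5 places the hard losses in the classes of Table 1.

## 6 Adaptation to unknown moduli

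Theorem 3 bounds the linearized regret, which the learner can compute. The learner can therefore detect unsuitable parameters and restart.

A *candidate* is a pair $(m,\lambda)=(2^i,2^k)$ with integers $i\ge0$ and $k$. Its *price* is $(i+1)^2\lambda$. The algorithm plays a minimizer of $\psi$ until it has seen a non-zero gradient. It then repeats the following steps.

1. Choose an unused candidate of least price among those with $\lambda\ge R\|g_s\|_*$ for all past gradients $g_s$.
2. Start a fresh copy of Anc-MD with time scale $m$ and $r=\lambda h/R^q$. Let $t_0$ be its first round.
3. Before playing a point $x_t$ proposed by this copy, test whether
$$\max_{u\in\mathcal X}\Big\{\sum_{s=t_0}^{t-1}\langle g_s,x_s-u\rangle+\sum_{s=t_0}^t\big(\psi(x_s)-\psi(u)\big)\Big\}\le5\lambda.\tag{9}$$
If the test fails, discard the proposal and return to Step 1.

Step 1 is well defined, since only finitely many eligible candidates lie below any price. The first proposal of each copy passes the test.

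**Theorem 6.** *Suppose that Assumptions 1 and 2 hold, and let $G=\max_{t\le T}\sup_{\mathcal X}\|\nabla f_t\|_*$. The algorithm above uses none of $\omega,W,G,T$. For a universal constant $C$ and all $x^*\in\mathcal X$, it satisfies*
$$R_T(x^*)\le C\inf_{m\ge1}\ \log_2^2(2m)\,\big(\Phi_T(m)+mGR\big).$$

The proof is in Appendix D. For fixed $G$, this gives the rates in the first two rows of Table 1 up to a factor $O(\log^2T)$. Taking $m=1$ shows that the same algorithm also satisfies (1) up to an additive $O(GR)$.

## 7 Discussion

### 7.1 Comparison to the analysis of Joulani et al. (2017)

The division of the argument into a decomposition and a forward-regret bound is due to JGS. The new ingredients are the future averages in the comparator and the second negative term. JGS are more general in other respects: they allow changing regularizers and composite terms, and some non-convex losses. Their variational bound also needs neither knowledge of $D$ nor a term in $G$. Theorem 3 is tuned, and Theorem 6 has such a term.

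JGS state their horizon-free bound (their Section 7.4) for an arbitrary norm. Its proof takes $\frac12\|\cdot\|^2$ to be 1-strongly convex, which holds for inner-product norms but not in general. For $\ell_p$ with $p>2$, no bound free of both horizon and dimension exists. The second row of Table 1 gives the correct growth.

### 7.2 Comparison to later variational bounds

The closest result is Theorem 1 of Zhao et al. (2025), which gives (1) without knowledge of $L$ or $\nu$. Our exponent is strictly smaller for every $0<\nu<1$. For example, at $\nu=1/2$ it is $3/16$ in place of $1/4$. Other recent work extends gradient-variation bounds to unbounded domains (Zhao et al., 2026), to interval regret (Xie et al., 2026) and to several curvature classes (Yu and Zhao, 2026). We do not treat these settings.

### 7.3 Origins of the techniques

The averaging (5) is that of accelerated methods (Auslender and Teboulle, 2006). Offline acceleration for Hölder gradients in $\ell_p$ goes back to Nemirovskii and Nesterov (1985). Cutkosky (2019) and Joulani et al. (2020) obtained acceleration for a fixed objective by averaging the iterates of an online learner.

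Moving proximal centers appear in Lin et al. (2015) and Zhang and Luo (2020). Lemma 7 below is an inequality of the type introduced by Zames and Falb (1968). Such inequalities were applied to offline optimization by Lessard et al. (2016), and to dynamic regret with strongly convex losses by Jakob and Iannelli (2025).

Each phase of our lower bound adapts the smoothed maximum of Guzmán and Nemirovski (2015), with random hidden directions as in Diakonikolas and Guzmán (2020). The restarts of Section 6 are a form of the doubling trick.

## 8 Conclusion and future work

The minimax regret with one gradient per round is obtained by balancing a spatial and a temporal modulus at a common time scale, as in (2). An anchored MD step attains it for composite objectives. We have not determined whether the logarithmic factor and the term $mGR$ in Theorem 6 are necessary. Time-varying composite terms and higher-order differences in time also remain open.

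## Appendix A. Proof of Lemma 1

By definition,
$$\tilde R_T(x^*)-2R_T^+(x^*,v)=\sum_{t=1}^T\big(\ell_t(x_t)-2\Lambda_t(z_{t+1})+\Lambda_t(\hat y_t)\big).\tag{10}$$

For $t\le1$, set $y_t=y_1$ and $\bar\psi_t=0$. For $t\ge1$, set $\bar\psi_{t+1}=(1-\beta)\bar\psi_t+\beta\psi(z_{t+1})$. By convexity, $\psi(y_t)\le\bar\psi_t$. Define
$$Y_{s,t}=f_s(y_t)+\bar\psi_t,\qquad\Delta_{s,t}=Y_{s,t+1}-Y_{s,t},\qquad\eta_t=\beta b_t\,\omega(2\beta b_t).$$
Then $Y_{s,t}\ge\ell_s(y_t)$. For $1\le t\le T$ we have $\|y_{t+1}-y_t\|=\beta b_t$, and so
$$|\Delta_{s,t}-\Delta_{t,t}|\le\beta b_t\,\delta(s,t).\tag{11}$$
We bound the three terms of (10) separately.

**The MD iterates.** Let $l_t$ be the linearization of $f_t$ at $x_t$. Since $\|y_{t+1}-x_t\|=\beta a_t$,
$$\beta l_t(z_{t+1})=l_t(y_{t+1})-(1-\beta)l_t(y_t)\ge f_t(y_{t+1})-\beta a_t\,\omega(\beta a_t)-(1-\beta)f_t(y_t).$$
Add $\beta\psi(z_{t+1})=\bar\psi_{t+1}-(1-\beta)\bar\psi_t$ and divide by $\beta$. This gives
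$$\Lambda_t(z_{t+1})\ge Y_{t,t}+\Delta_{t,t}/\beta-a_t\,\omega(\beta a_t).\tag{12}$$

**The played points.** By (5), $x_{t+1}-y_{t+1}=(1-\beta)(y_{t+1}-y_t)$. Apply the mean value theorem on the segments $[y_t,y_{t+1}]$ and $[y_{t+1},x_{t+1}]$. The two intermediate points are at most $2\beta b_t$ apart, so
$$f_s(x_{t+1})\le f_s(y_{t+1})+(1-\beta)\big(f_s(y_{t+1})-f_s(y_t)\big)+\eta_t .$$
Also,
$$\psi(x_{t+1})\le(1-\beta)\bar\psi_{t+1}+\beta\psi(z_{t+1})=\bar\psi_{t+1}+(1-\beta)(\bar\psi_{t+1}-\bar\psi_t).$$
Hence, for $s\le T$ and $1\le t\le T$,
$$\ell_s(x_{t+1})\le Y_{s,t+1}+(1-\beta)\Delta_{s,t}+\eta_t.\tag{13}$$
Since $\ell_1(x_1)=Y_{1,1}$, it follows that
$$\sum_{t=1}^T\ell_t(x_t)\le\sum_{t=1}^TY_{t,t}+\sum_{t=1}^{T-1}\big((1-\beta)\Delta_{t+1,t}+\eta_t\big).\tag{14}$$

**The future averages.** Extend (6) to all integers $s\le T$, so that
$$\hat y_s=(1-\gamma)\sum_{t=s}^T\gamma^{t-s}y_t+\gamma^{T+1-s}v .$$
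By convexity and (13), $\ell_s(v)\le Y_{s,T+1}+((1-\beta)\Delta_{s,T}+\eta_T)/\mu$. Convexity and summation by parts then give
$$\ell_s(\hat y_s)\le Y_{s,s}+\sum_{t=s}^T\gamma^{t+1-s}\Delta_{s,t}+\frac{\gamma^{T+1-s}}\mu\big((1-\beta)\Delta_{s,T}+\eta_T\big).\tag{15}$$
For $s\le0$, the left side is non-negative and $Y_{s,s}=0$. For $t\le0$, $\Delta_{s,t}=0$. Put
$$\bar\Delta_t=(1-\gamma)\sum_{j\ge0}\gamma^j\Delta_{t-j,t}.$$
Sum (15) over all $s\le T$; the series converge absolutely. Using $\gamma/(1-\gamma)=\mu$ and $\Lambda_s\le\ell_s$, we obtain
$$\sum_{t=1}^T\Lambda_t(\hat y_t)\le\sum_{t=1}^T\big(Y_{t,t}+\mu\bar\Delta_t\big)+(1-\beta)\bar\Delta_T+\eta_T.\tag{16}$$

**Cancellation.** Let $\Delta'_t=\Delta_{t+1,t}$ for $t<T$, and $\Delta'_T=\bar\Delta_T$. Insert (12), (14) and (16) into (10). The terms $Y_{t,t}$ cancel. Since $\mu+1-\beta=2/\beta$, the right side of (10) is at most
$$\sum_{t=1}^T\big(2a_t\,\omega(\beta a_t)+\eta_t\big)+\sum_{t=1}^T\Big(\mu(\bar\Delta_t-\Delta_{t,t})+(1-\beta)(\Delta'_t-\Delta_{t,t})\Big).\tag{17}$$

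Let $\bar\delta_t=(1-\gamma)\sum_{j\ge0}\gamma^j\delta(t,t-j)$. These geometric weights have mean $\mu\le2m$. By the inequalities of Minkowski and Jensen, and by (3),
$$\|\bar\delta\|_{q'}\le W(\mu)\le2W(m).$$
Let $\delta'_t=\delta(t+1,t)$ for $t<T$, and $\delta'_T=\bar\delta_T$. Then $\|\delta'\|_{q'}\le W(1)+2W(m)\le3W(m)$.

We have $\beta\mu\le2$ and $\beta(1-\beta)\le1/4$. By (11) and Hölder's inequality, the second sum in (17) is at most
$$\sum_t\big(2\bar\delta_t+\delta'_t/4\big)b_t\le5W(m)\Big(\sum_tb_t^q\Big)^{1/q}.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 2

Write $\theta_t=\nabla r(z_t)$. We first relate the primal average $y_t$ to the dual average $w_t$.

**Lemma 7.** *The iterates of Anc-MD satisfy*
$$\sum_{t=1}^T\langle\theta_{t+1}-w_t,\ z_{t+1}-y_t\rangle\ge\frac\beta{\beta+\epsilon}\sum_{t=1}^T\mathcal B_r(y_t,z_{t+1}).$$

**Proof.** For $y\in\mathcal X$, let
$$J(y,w)=r(y)-\langle w,y\rangle+\max_{z\in\mathcal X}\{\langle w,z\rangle-r(z)\}.$$
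This function is non-negative and convex in each argument. For $z\in\mathcal X$, we have $J(y,\nabla r(z))=\mathcal B_r(y,z)$. Put
$$J_t=J(y_t,w_t),\qquad A_t=J(z_{t+1},w_t),\qquad C_t=J(y_t,\theta_{t+1})=\mathcal B_r(y_t,z_{t+1}).$$
Since $J(z_{t+1},\theta_{t+1})=0$, the $t$-th inner product in the statement equals $P_t:=A_t+C_t-J_t$. Convexity in each argument gives
$$J_{t+1}\le(1-\beta)(1-\epsilon)J_t+\beta(1-\epsilon)A_t+(1-\beta)\epsilon C_t .$$
With $\sigma=\beta+\epsilon-\beta\epsilon$, this reads
$$J_{t+1}-J_t\le\sigma P_t-\epsilon A_t-\beta C_t .$$
Sum over $t$, and use $J_1=0$, $J_{T+1}\ge0$, $A_t\ge0$ and $0<\sigma\le\beta+\epsilon$. $\blacksquare$

We now prove the theorem. Define
$$e_0=0,\qquad e_t=w_t-\theta_{t+1},\qquad d_t=\theta_t-\theta_{t+1}+\epsilon e_t .$$
The optimality condition of (8) states that $\Lambda_t(z_{t+1})-\Lambda_t(z)\le\langle d_t,z_{t+1}-z\rangle$ for all $z\in\mathcal X$. Applying it with $z=x^*$ and $z=\hat y_t$ gives
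$$R_T^+(x^*,v)\le\sum_t\langle d_t,z_{t+1}-x^*\rangle-\frac12\sum_t\langle d_t,\hat y_t-x^*\rangle.\tag{18}$$

For the first sum, the three-point identity for $\mathcal B_r$ yields
$$\sum_t\langle d_t,z_{t+1}-x^*\rangle\le\mathcal B_r(x^*,z_1)-\sum_t\mathcal B_r(z_{t+1},z_t)+\epsilon\sum_t\langle e_t,z_{t+1}-x^*\rangle .$$

For the second sum, note that $w_t-\theta_t=(1-\epsilon)e_{t-1}$. Hence $d_t=(1+\epsilon)e_t-(1-\epsilon)e_{t-1}$. Since $\gamma=(1-\epsilon)/(1+\epsilon)$, the recursion (6) reads
$$(1+\epsilon)\hat y_t-(1-\epsilon)\hat y_{t+1}=2\epsilon y_t .$$
Summation by parts therefore gives
$$\sum_t\langle d_t,\hat y_t-x^*\rangle=2\epsilon\sum_t\langle e_t,y_t-x^*\rangle+(1-\epsilon)\langle e_T,v-x^*\rangle .$$

Substitute both into (18), and use $(1-\epsilon)e_T=w_{T+1}-\theta_{T+1}$:
$$R_T^+(x^*,v)\le\mathcal B_r(x^*,z_1)+\tfrac12\langle w_{T+1}-\theta_{T+1},x^*-v\rangle-\sum_t\mathcal B_r(z_{t+1},z_t)+\epsilon\sum_t\langle e_t,z_{t+1}-y_t\rangle .$$
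Lemma 7 bounds the last sum as required. $\blacksquare$

## Appendix C. Proof of Theorem 5

By rescaling, assume $R=1$. Put
$$\rho=T^{-1/q},\qquad\varpi(j)=T^{-1/q'}W(j),\qquad
\Gamma=\min\Big\{\varpi(T),\ \inf_{m\ge1}\big[\omega(\rho/m)+m^{1/q}\varpi(m)\big]\Big\}.$$
Then $\Phi_T^*=T\rho\,\Gamma$, and we may assume $\Gamma>0$. It suffices to give a distribution over loss sequences and comparators under which the expected regret is at least $c_pT\rho\,\Gamma$. Extra coordinates are left unused. We first treat $p=q\ge2$.

Let $n$ be the least positive integer with $n^{1/q}\varpi(n)\ge\Gamma/2$. Since $\varpi(T)\ge\Gamma$, we have $n\le T$.

**The case $n=1$.** Let $f_t(x)=\frac12\varpi(1)\sigma_tx^{(t)}$, where the $\sigma_t$ are independent uniform signs and $x^{(t)}$ is the $t$-th coordinate. The learner's expected loss is zero. The comparator $-\rho(\sigma_1,\dots,\sigma_T)$ has total loss $-\frac12T\rho\,\varpi(1)\le-T\rho\,\Gamma/4$. The conditions on the losses are immediate.

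From now on let $n\ge2$. By minimality of $n$, we have $\omega(\rho/(n-1))\ge\Gamma/2$. Together with (3), this gives
$$\omega(\rho/n)\ge\Gamma/4,\qquad n^{1/q}\varpi(n)\ge\Gamma/2,\qquad\varpi(T)\ge\Gamma.\tag{19}$$

**Construction.** Let $N=\lceil n/2\rceil$ and $K=\lfloor\lceil T/2\rceil/N\rfloor$. Divide the last $KN$ rounds into $K$ phases of length $N$. Then $KN\ge T/4$, and every round in a phase has $t\ge T/2$.

Give each pair $(k,i)$, with $1\le k\le K$ and $0\le i\le N$, its own block of $M$ coordinates. Let $s_{k,i}$ be independent uniform sign vectors supported on these blocks. Define
$$\xi_{k,i}=M^{-1/q'}s_{k,i},\qquad\xi_{k,i}^\sharp=M^{-1/q}s_{k,i},\qquad\zeta_k=n^{-1/q}\xi_{k,0}.$$
Thus $\|\xi_{k,i}\|_{q'}=\|\xi^\sharp_{k,i}\|_q=\langle\xi_{k,i},\xi_{k,i}^\sharp\rangle=1$. With $\tau=\rho/(60n)$, let
$$F(x)=\max\Big\{0,\ \max_{k\le K,\ 1\le i\le N}\big(\langle\xi_{k,i}+\zeta_k,x\rangle-12i\tau\big)\Big\},\qquad
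\phi(x)=\min_y\Big\{F(y)+\frac{\|x-y\|_q^2}{2\tau}\Big\}.$$

The function $F$ is convex and 2-Lipschitz. Consequently the minimizing $y$ lies within $4\tau$ of $x$, and
$$\max\{0,F-2\tau\}\le\phi\le F .$$
The function $\frac12\|\cdot\|_q^2$ has a $(q-1)$-Lipschitz gradient from $\ell_q$ to $\ell_{q'}$. Infimal convolution with a convex function preserves this property (see Guzmán and Nemirovski, 2015). Hence $\phi$ is convex and 2-Lipschitz, and $\nabla\phi$ is $(q-1)/\tau$-Lipschitz.

Let $\kappa=\Gamma/(240(q-1))$ and $\chi_i=\min\{i,N+1-i\}/N$. The losses are
$$f_t(x)=\kappa\Big(\frac tT\,\phi(x)-\langle u_t,x\rangle\Big),$$
where $u_t=\frac12\chi_i\zeta_k$ if $t$ is round $i$ of phase $k$, and $u_t=0$ before the first phase.

**The moduli.** Let $s=\|x-y\|_q$. By (19) and (3),
$$\|\nabla f_t(x)-\nabla f_t(y)\|_{q'}\le\kappa\min\{4,(q-1)s/\tau\}\le\tfrac\Gamma4\min\{1,sn/\rho\}\le\omega(s).$$
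Next, $\|u_t\|_{q'}\le n^{-1/q}/2$ and $\|u_t-u_{t-1}\|_{q'}\le n^{-1/q}/N$, including at phase boundaries. So, again by (19) and (3),
$$\delta(t,t-j)\le2\kappa\min\{1,j/T\}+2\kappa\,n^{-1/q}\min\{1,j/n\}\le\varpi(j).$$
Both bounds hold on all of $\mathbb R^d$.

**The comparator.** Let
$$x^*=\frac\rho2\sum_{k=1}^K\Big(n^{1/q}\xi^\sharp_{k,0}-\sum_{i=1}^N\xi^\sharp_{k,i}\Big).$$
Then $\|x^*\|_q^q=K(n+N)/(2^qT)\le1$. For $i\ge1$ we have $\langle\xi_{k,i}+\zeta_k,x^*\rangle=0$, so $\phi(x^*)=0$. Thus $f_t(x^*)=0$ before the first phase, and $f_t(x^*)=-\kappa\chi_i\rho/4$ in round $i$ of a phase.

**What the learner can know.** Associate $\xi_{k,i}$ and the affine piece $(k,i)$ of $F$ with round $i$ of phase $k$. Let $F_t$ be the maximum of zero and the pieces associated with rounds up to $t$. Define $f'_t$ in the same way as $f_t$, with $F_t$ in place of $F$. Let $x'_t$ be the points that the learner plays against $(f'_t)$ with the same random seed.

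The point $x'_t$ is independent of each $\xi_{k,i}$, $i\ge1$, associated with round $t$ or later. It is also independent of each $\xi_{k,0}$ whose phase begins after round $t$. Call these vectors *hidden at time $t$*. For any such vector $\xi$,
$$\mathbb E\langle\xi,x'_t\rangle^2\le M^{-2/q'}M^{1-2/q}=1/M .$$
Let $\mathcal E$ be the event that $|\langle\xi,x'_t\rangle|\le\tau$ for every $t$ and every $\xi$ hidden at time $t$. There are at most $2T$ vectors, so Chebyshev's inequality gives
$$\Pr(\mathcal E^c)\le2T^2/(M\tau^2).$$

Suppose that $\mathcal E$ holds and $\|y-x'_t\|_q\le5\tau$. Then $|\langle\xi,y\rangle|\le6\tau$ for all vectors hidden at time $t$. So at $y$, every piece of a later phase is non-positive. If $t$ is round $i$ of phase $k$, every piece $(k,i')$ with $i'>i$ is at most piece $(k,i)$. Hence $F(y)=F_t(y)$.

It follows that $f_t=f'_t$ within distance $\tau$ of $x'_t$. By induction on $t$, the two runs coincide on $\mathcal E$, that is, $x_t=x'_t$ for all $t$.

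**The regret.** Before the first phase, $f_t(x_t)\ge0=f_t(x^*)$. On $\mathcal E$, in round $i$ of phase $k$,
$$\phi(x_t)\ge\langle\zeta_k,x_t\rangle-\tau-12N\tau-2\tau\ge\langle\zeta_k,x_t\rangle-\rho/4 .$$
Since $\phi\ge0$ and $t/T\ge\chi_i/2$, this gives $f_t(x_t)\ge-\kappa\chi_i\rho/8$. We have $\sum_i\chi_i\ge N/4$ and $KN\ge T/4$. The regret on $\mathcal E$ is therefore at least $\kappa\rho T/128$.

The regret is always at least $-5\kappa T$. Choose $M$ so that $\Pr(\mathcal E^c)\le\rho/2000$; a value polynomial in $T$ suffices. Then the expected regret is at least $\kappa\rho T/256$. This proves the theorem for $p\ge2$.

**The case $1<p<2$.** Here $q=2$. The Euclidean argument remains valid if the learner may play in a ball of any fixed radius $C$, with the comparator still in the unit ball. Only the choice of $M$ changes. Let $d_0$ be the dimension of that instance, and let $p'=p/(p-1)$.

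Define a linear map $A:\mathbb R^{2^{d_0}}\to\mathbb R^{d_0}$ by
$$A^\top y=\big(2^{-d_0/p'}\langle\sigma,y\rangle\big)_{\sigma\in\{\pm1\}^{d_0}} .$$
Khintchine's inequality gives $\|y\|_2\le\|A^\top y\|_{p'}\le C\|y\|_2$, where $C\ge1$ depends only on $p$. Comparing support functions, the image under $A$ of the unit $\ell_p$ ball lies between the Euclidean balls of radii $1$ and $C$.

Use the losses $C^{-2}f_t(Ax)$. By (3), they satisfy the required bounds in $\ell_p$. Their values and gradients at $x$ are determined by those of $f_t$ at $Ax$. The Euclidean comparator has a preimage in the unit $\ell_p$ ball. So the Euclidean lower bound carries over with the factor $C^{-2}$. $\blacksquare$

## Appendix D. Proof of Theorem 6

The case $G=0$ is immediate, so assume $G>0$. Fix $m\ge1$ and choose $m^*=2^i\in(m/2,m]$. Put
$$X=\Phi_T(m^*)+m^*GR .$$
By (3), $X\le2(\Phi_T(m)+mGR)$. Let $\lambda^*$ be the power of two in $[15X,30X)$, and let $P=(i+1)^2\lambda^*$ be the price of $(m^*,\lambda^*)$. Since $\lambda^*\ge GR$, this candidate remains eligible until it is used.

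We claim that it never fails the test. Suppose that it starts in round $t_0$, and replace the losses before $t_0$ by zero. At lag $j$, this affects at most $j$ of the differences from round $t_0$ onward, and each affected difference is at most $G$. So every initial segment of the restarted sequence satisfies Assumption 1 with the modulus $W(j)+Gj^{1/q'}$. This change adds $m^*GR$ to $\Phi_T(m^*)$.

By Theorem 3 and monotonicity in the horizon, the linearized regret of this copy is at most $4\lambda^*$ on every initial segment. The expression maximized in (9) differs from such a linearized regret by one inner product, of absolute value at most $GR\le\lambda^*$. This proves the claim.

Consequently, every candidate that is used has price at most $P$. Each is used once, so the sum of their values of $\lambda$ is at most
$$\sum_{j\ge0}\frac{2P}{(j+1)^2}\le4P .$$

Now consider a copy whose last played round is $t$. It passed (9) in that round, so its regret is at most $5\lambda+R\|g_t\|_*$. The initial stage likewise has regret at most $R\|g_t\|_*$, where $t$ is its last round. By Step 1, each of these terms $R\|g_t\|_*$ is at most the $\lambda$ of the next copy. The final one is at most $GR\le P$. Therefore
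$$R_T(x^*)\le6\cdot4P+P\le1500\,\log_2^2(2m)\,\big(\Phi_T(m)+mGR\big).\qquad\blacksquare$$
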